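# Resilience of the viscosity algorithm to nonsummable oscillating perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The viscosity algorithm with parameters $\alpha_k$ is known to withstand perturbations whose norms are summable or $o(\alpha_k)$. We prove its resilience in Hilbert space under a weaker deterministic condition. The condition takes cancellation into account and applies simultaneously to all nonexpansive mappings with a fixed point. Let $\alpha_k=(k+2)^{-\mu}$ with $0<\mu\le1$, and consider perturbations $\pm\alpha_k^s v$, where $v$ is a unit vector and the signs are independent and symmetric. If $s>2/3$, then almost surely the algorithm converges for all such mappings. In infinite dimension this exponent is sharp: if $0<s<2/3$, then almost surely some such mapping makes the iterates unbounded. For the same $\alpha_k$, an explicit sequence of unit directions in a plane allows every $s>1/2$.

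**Keywords:** perturbation resilience; the viscosity algorithm; nonsummable errors; random perturbations; exponential sums

## 1 Introduction and preliminaries

Throughout, $H$ is a real Hilbert space. The mapping $T:H\to H$ is nonexpansive, and $f:H\to H$ is a contraction with constant $\rho\in[0,1)$:
$$\|Tx-Ty\|\le\|x-y\|,\qquad \|f(x)-f(y)\|\le\rho\|x-y\|,\qquad \forall x,y\in H.$$
The fixed point set $Fix(T)$ is always assumed to be nonempty.

The viscosity algorithm of Moudafi [1] and Xu [2] replaces the anchor in Halpern's iteration [3] by a contraction. We use the form studied by Yang and He [4]:
$$x^{k+1}=T_kx^k,\qquad T_kx=T\big(\alpha_kf(x)+(1-\alpha_k)x\big),\tag{1}$$
where $\alpha_k\in[0,1]$. The usual assumptions on the parameters are:

(C1) $\alpha_k\to0$;

(C2) $\sum_k\alpha_k=\infty$;

(C3) $\sum_k|\alpha_{k+1}-\alpha_k|<\infty$ or $\alpha_k/\alpha_{k+1}\to1$.

In the superiorization methodology [5, 6], the iterates are displaced on purpose, and one needs to know which displacements preserve convergence. With this motivation, Dong, Zhao and He [7] considered
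$$y^{k+1}=T_k(y^k+e^k)\tag{2}$$
and proved the following result. The case $e^k=0$ goes back to [4].

**Theorem 1.1** ([7], Theorem 3.1) *Assume* (C1)–(C3). *Let $e^k=\beta_kv^k$, where $\{v^k\}$ is bounded, $0\le\beta_k\le\alpha_k$ and $\sum_k\beta_k<\infty$. Then $\{y^k\}$ converges strongly to the unique $x^*\in Fix(T)$ such that*
$$\langle x^*-f(x^*),x-x^*\rangle\ge0,\qquad\forall x\in Fix(T).\tag{3}$$

The deterministic error conditions known to us for general nonexpansive $T$ restrict the norms $\|e^k\|$. They rest on inequalities such as
$$\|y^{k+1}-x^{k+1}\|\le\big(1-(1-\rho)\alpha_k\big)\|y^k-x^k\|+\|e^k\|.$$
By a lemma of Xu [8], this handles errors that are summable or $o(\alpha_k)$; see Kohlenbach and Pinto [9, Section 3.5] for quantitative versions. The inexact iteration of Kanzow and Shehu [10] and the recent rates of Dumitru and Leuştean [11, 12] use summable errors. The stochastic Halpern schemes in [13, 14] control the noise through its expected norm.

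Cancellation among errors is exploited in stochastic approximation, notably through the Kushner–Clark condition [15, 16], and in the stochastic Krasnosel'skii–Mann iteration [17]. In those methods each step moves the current point only slightly. In (2), however, $T$ is applied in full and can undo the cancellation. For example, $T=-I$ makes alternating errors add up. For linear $T$ this effect is controlled by exponential sums, through von Neumann's inequality [18].

The purpose of this article is to exploit cancellation for arbitrary nonlinear $T$. We divide time into blocks and assign to the perturbations in the $j$th block a size $\varepsilon_j$, which never exceeds the sum of their norms. Theorem 3.1 shows that $\varepsilon_j\to0$ suffices for resilience, with an explicit estimate. This includes Theorem 1.1 and the case $\|e^k\|=o(\alpha_k)$.

To describe the gain, take
$$\alpha_k=(k+2)^{-\mu},\qquad \beta_k=\alpha_k^s,\qquad e^k=\beta_kv^k,\qquad 0<\mu\le1,\quad s>0.\tag{4}$$
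These parameters satisfy (C1)–(C3). For unit vectors $v^k$, the norm conditions above require $s>1$. We prove the following.

* If $\{v^k\}$ is a martingale difference sequence in the unit ball of a finite-dimensional subspace and $s>2/3$, then almost surely $y^k\to x^*$ for all $T$, $f$ and $y^0$ (Theorem 4.1). As in the Wiener–Wintner theorem, a single null set serves for all mappings.
* If $\dim H=\infty$, the exponent $2/3$ cannot be lowered, even for random signs along one direction (Theorem 4.2). This is a nonlinear effect: for linear $T$ and constant $f$, random signs are harmless whenever $s>1/2$.
* Explicit unit directions in a plane allow every $s>1/2$. If $\dim H=\infty$, no unit directions with finite-dimensional span allow $s\le1/2$ (Theorem 5.1).

We do not claim that $\varepsilon_j\to0$ is necessary, and we do not decide the endpoint $s=2/3$ for random signs.

Three classical facts will be used. The letter $C$ denotes absolute constants, which may change from line to line.

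**Lemma 1.1** (Azuma [19]) *If $X_1,\dots,X_n$ are real martingale differences and $|X_i|\le c_i$ for constants $c_i$, then for $t>0$,*
$$\mathbb P\Big(\Big|\sum_iX_i\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_ic_i^2}\Big).$$

**Lemma 1.2** (Kirszbraun, Valentine [20]) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 1.3** (Kusmin, Landau; see [21], Theorem 2.1) *Let $g$ be continuously differentiable on a bounded real interval, with $g'$ monotone and $2\pi/3\le g'\le4\pi/3$. Then $|\sum_n\exp(\mathrm ig(n))|\le C$, where $n$ runs over the integers of that interval.*

## 2 Admissible perturbations and their size

From now on, $\{\alpha_k\}\subset[0,1]$ is a fixed sequence satisfying (C2).

**Definition 2.1** A sequence $\{e^k\}\subset H$ is *admissible* if the sequences (1) and (2) satisfy $\|y^k-x^k\|\to0$ for every nonexpansive $T:H\to H$ with a fixed point, every contraction $f$, and all $x^0,y^0\in H$.

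Under (C1)–(C3), Theorem 1.1 with $\beta_k=0$ gives $x^k\to x^*$. Admissibility then means that $y^k\to x^*$ for all $T$, $f$ and $y^0$.

Below, an interval is a finite set of consecutive integers. As in stochastic approximation, we measure time by the sums of the $\alpha_k$. Put $n_0=0$, and let $n_{j+1}$ be the least $n>n_j$ with $\sum_{k=n_j}^{n-1}\alpha_k\ge1$. The block $I_j=\{n_j,\dots,n_{j+1}-1\}$ has length $N_j=n_{j+1}-n_j$, and
$$1\le\sum_{k\in I_j}\alpha_k<2.\tag{5}$$

For the parameters (4), we have $\sum_{k=n}^{3n+4}\alpha_k>\log3>1$. This gives the first inequality below, and the second then follows from (5):
$$n_{j+1}\le3n_j+5,\qquad N_j\le6/\alpha_{n_j}.\tag{6}$$

An *array* on an interval $I$ of length $N$ is a family of real numbers $a=(a_{l,k})$, where $1\le l\le d$ and $k\in\mathbb Z$, that vanishes for $k\notin I$. For integers $1\le W\le N$ and $h\in\mathbb Z$, define
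$$\Lambda=\max_{l,J}\ \sup_{\theta\in\mathbb R}\Big|\sum_{k\in J}a_{l,k}\exp(\mathrm ik\theta)\Big|,$$
$$\gamma_W(h)=\max_{l,l'}\ \max_{|J|\le W}\Big|\sum_{k\in J}a_{l,k}a_{l',k+h}\Big|,\qquad \Gamma_W=\max_{|J|=W}\sum_{h\in J}\gamma_W(h),$$
where $J$ ranges over intervals. Thus $\Lambda$ measures exponential sums, and $\Gamma_W$ measures correlations at scale $W$. Set
$$\kappa(a)=\min_{1\le W\le N}\Big[\frac NW\big(\Lambda^2+\Gamma_W\big)\Big]^{1/2}.\tag{7}$$

**Definition 2.2** The *size* of $\{e^k\}$ on $I_j$ is
$$\varepsilon_j=\inf\Big\{\kappa(a)+\sum_{k\in I_j}\|r^k\|\Big\}.$$
The infimum is over all $d\ge1$, all arrays $a$ on $I_j$ and all vectors $u_l,r^k\in H$ such that
$$e^k=w^k+r^k,\qquad w^k=\sum_{l=1}^da_{l,k}u_l\quad(k\in I_j),\qquad\sum_{l=1}^d\|u_l\|\le1.\tag{8}$$

The size does not involve $T$ or $f$. Taking $a=0$ gives
$$\varepsilon_j\le\sum_{k\in I_j}\|e^k\|.\tag{9}$$
Suppose that the $e^k$ lie in a subspace with orthonormal basis $\bar u_1,\dots,\bar u_d$. Taking $u_l=\bar u_l/d$ and using the homogeneity of $\kappa$, we get
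$$\varepsilon_j\le d\,\kappa(a)\qquad\text{for the array }a_{l,k}=\langle e^k,\bar u_l\rangle,\ k\in I_j.\tag{10}$$

By Parseval's identity, $\sum_ka_{l,k}^2\le\Lambda^2$ for every array. Minkowski's inequality then gives the first estimate below. The second is again Parseval's identity, and it holds for every finitely supported scalar or $H$-valued sequence $\{\zeta^k\}$:
$$\sum_k\|w^k\|^2\le\Lambda^2\le\kappa(a)^2,\qquad\sum_{t\in\mathbb Z}\Big\|\sum_ka_{l,k}\zeta^{k+t}\Big\|^2\le\Lambda^2\sum_k\|\zeta^k\|^2.\tag{11}$$

The next lemma is the main tool. It says that an array of small size cannot correlate with an inexact orbit, even when the orbit is driven by that array. The proof starts from the monotonicity of $\|T^{i+h}x-T^ix\|$ in $i$, which is familiar from nonlinear ergodic theory [22, 23]. It then averages over shifts, as in van der Corput's method.

**Lemma 2.1** *Let $T$ be nonexpansive with $T0=0$. Let $a$ be an array on $I$, put $\kappa=\kappa(a)$, and let $w^k=\sum_la_{l,k}u_l$ with $\sum_l\|u_l\|\le1$. Suppose that the points $z^k$, $k\in I$, satisfy*
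$$\|z^k\|\le R,\qquad\sum_{k,\,k+1\in I}\big\|z^{k+1}-T(z^k+w^k)\big\|\le G.$$
*Then, for every $l$ and every interval $J\subset I$,*
$$\Big\|\sum_{k\in J}a_{l,k}z^k\Big\|\le29\,\kappa\,(R+G+\kappa).$$

*Proof* Let $N=|I|$, let $W$ attain the minimum in (7), and write $J=\{m,\dots,n\}$. Replace $a_{l,k}$ and $w^k$ by zero for $k\notin J$. This increases neither $\Lambda$ nor $\gamma_W$. Since $\gamma_W(h)=0$ for $|h|\ge N$, the new array satisfies
$$\frac NW\Lambda^2\le\kappa^2,\qquad\frac NW\Gamma_W\le\kappa^2,\qquad\sum_{h\in\mathbb Z}\gamma_W(h)\le\frac{3N}W\Gamma_W\le3\kappa^2.\tag{12}$$

Keep $z^k$ for $k\in J$. Redefine $z^k=0$ for $k<m$ and $z^{k+1}=T(z^k+w^k)$ for $k\ge n$. Put
$$\hat z^k=z^k+w^k,\qquad g^k=z^{k+1}-T\hat z^k,\qquad P=R+G+\kappa.$$
Then $\|z^k\|,\|\hat z^k\|\le P$ for all $k\in\mathbb Z$, and $\sum_k\|g^k\|\le R+G\le P$. Define
$$Z_l(t)=\sum_ka_{l,k}z^{k+t},\qquad q=\max_l\sup_{t\in\mathbb Z}\|Z_l(t)\|<\infty.$$
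It suffices to prove $q\le29\kappa P$. Note that
$$\Big|\sum_k\langle w^k,z^{k+t}\rangle\Big|=\Big|\sum_l\langle u_l,Z_l(t)\rangle\Big|\le q,\qquad\forall t\in\mathbb Z.\tag{13}$$

First we estimate the quantities $E(i,i')=\langle\hat z^i,\hat z^{i'}\rangle-\langle z^{i+1},z^{i'+1}\rangle$. We claim that
$$\sum_{i\in\mathbb Z}|E(i,i+h)|\le6q+15P^2,\qquad\forall h\in\mathbb Z.\tag{14}$$
Fix $h$ and set
$$A_i=\|\hat z^i\|^2-\|z^{i+1}\|^2,\qquad D_i=\|\hat z^i-\hat z^{i+h}\|^2-\|z^{i+1}-z^{i+h+1}\|^2.$$
Because $T$ is nonexpansive and $T0=0$,
$$A_i\ge-2P\|g^i\|,\qquad D_i\ge-4P\big(\|g^i\|+\|g^{i+h}\|\big).$$
Hence the negative parts of the $A_i$ sum to at most $2P^2$, and those of the $D_i$ sum to at most $8P^2$. For $n'\ge n+|h|$, telescoping together with (11) and (13) gives
$$\sum_{i\le n'}A_i\le\sum_i\big(2\langle w^i,z^i\rangle+\|w^i\|^2\big)\le2q+\kappa^2,$$
$$\sum_{i\le n'}D_i\le\sum_i\big(2\langle w^i-w^{i+h},z^i-z^{i+h}\rangle+\|w^i-w^{i+h}\|^2\big)\le8q+4\kappa^2.$$
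Therefore $\sum_i|A_i|\le2q+5P^2$ and $\sum_i|D_i|\le8q+20P^2$. The identity $2E(i,i+h)=A_i+A_{i+h}-D_i$ now yields (14).

Next we compare nearby shifts. Fix $l$ and put $Y(t)=\sum_ka_{l,k}w^{k+t}$. Splitting $I$ into at most $2N/W$ intervals of length at most $W$ shows that $\|Y(t)\|\le(2N/W)\gamma_W(t)$. Since $Z_l(t)+Y(t)=\sum_ka_{l,k}\hat z^{k+t}$, we have
$$\begin{aligned}\|Z_l(t)\|^2&\le\|Z_l(t)+Y(t)\|^2+2q\|Y(t)\|\\&=\|Z_l(t+1)\|^2+2q\|Y(t)\|+\sum_{i,h}a_{l,i-t}\,a_{l,i+h-t}\,E(i,i+h).\end{aligned}$$
Sum this over $t_0\le t<t_0+\tau$, where $0\le\tau<W$. The resulting coefficient of $E(i,i+h)$ has absolute value at most $\gamma_W(h)$. By (12) and (14),
$$\|Z_l(t_0)\|^2\le\|Z_l(t_0+\tau)\|^2+4\kappa^2q+3\kappa^2(6q+15P^2).\tag{15}$$

Finally we average over $\tau$. The vectors $Z_l(t_0+\tau)$, $0\le\tau<W$, involve at most $2N$ of the points $z^k$. So (11) and (12) give
$$\frac1W\sum_{\tau=0}^{W-1}\|Z_l(t_0+\tau)\|^2\le\frac{2N}W\Lambda^2P^2\le2\kappa^2P^2.$$
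Averaging (15) and taking the supremum over $l$ and $t_0$, we obtain $q^2\le22\kappa^2q+47\kappa^2P^2$. Thus $q\le22\kappa^2+7\kappa P\le29\kappa P$. □

## 3 The perturbation resilience of the viscosity algorithm

We can now prove the main result.

**Theorem 3.1** *Let $\{\alpha_k\}\subset[0,1]$ satisfy* (C2). *Let $T:H\to H$ be nonexpansive with $p\in Fix(T)$, and let $f$ be a contraction with constant $\rho$. Let $\{x^k\}$ and $\{y^k\}$ be generated by* (1) *and* (2), *and put*
$$M=\max\Big\{\|x^0-p\|,\frac{\|f(p)-p\|}{1-\rho}\Big\},\qquad\lambda=\exp(-(1-\rho)).$$
*There is a constant $C_\rho$, depending only on $\rho$, such that for all $j\ge0$ and $k\in I_j$,*
$$\|y^k-x^k\|^2\le2\lambda^j\|y^0-x^0\|^2+C_\rho\sum_{i=0}^j\lambda^{j-i}\varepsilon_i(M+\varepsilon_i).\tag{16}$$
*Consequently, if $\varepsilon_j\to0$, then $\{e^k\}$ is admissible. If in addition* (C1) *and* (C3) *hold, then $\{y^k\}$ converges strongly to the solution $x^*$ of* (3).

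*Proof* After a translation, we may assume $p=0$. The inequality $\|x^{k+1}\|\le(1-(1-\rho)\alpha_k)\|x^k\|+\alpha_k\|f(0)\|$ gives $\|x^k\|\le M$ by induction. Moreover,
$$\|T_kx-Tx\|\le\alpha_k\|f(x)-x\|\le\alpha_k(M+2\|x\|),\qquad\forall x\in H.\tag{17}$$
Put
$$\delta_j=\|y^{n_j}-x^{n_j}\|,\qquad\Delta_j=\max_{n_j\le k\le n_{j+1}}\|y^k-x^k\|.$$

First we estimate the effect of the perturbations within one block. Fix $j$ and $\varepsilon>\varepsilon_j$. Choose a decomposition (8) with $\kappa(a)+\sum_{k\in I_j}\|r^k\|\le\varepsilon$, and let $S=M+\Delta_j+\varepsilon$. By (11), $\sum_{k\in I_j}\|e^k\|^2\le\varepsilon^2$. In particular, $\|y^k+e^k\|\le S$ on $I_j$. From (5) and (17) we get
$$\sum_{k\in I_j}\|y^{k+1}-T(y^k+w^k)\|\le6S+\sum_{k\in I_j}\|r^k\|,\qquad\sum_{k\in I_j}\|x^{k+1}-Tx^k\|\le6M.$$

Apply Lemma 2.1 to $\{y^k\}$. Apply it also to $\{x^k\}$, with the same array but with every $u_l$ replaced by $0$. In both cases $R+G+\kappa\le7S$. Hence, for every $l$ and every interval $J\subset I_j$,
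$$\Big\|\sum_{k\in J}a_{l,k}(y^k-x^k)\Big\|\le406\,\kappa(a)S.$$
By (8), it follows that $|\sum_{k\in J}\langle e^k,y^k-x^k\rangle|\le406\,\varepsilon S$. Define $\nu_k=2\langle e^k,y^k-x^k\rangle+\|e^k\|^2$. Letting $\varepsilon\downarrow\varepsilon_j$, we conclude that
$$\Big|\sum_{k\in J}\nu_k\Big|\le B_j:=813\,\varepsilon_j(M+\Delta_j+\varepsilon_j)\qquad\text{for every interval }J\subset I_j.\tag{18}$$

Next we use the contractivity of $T_k$. With $\theta_k=(1-(1-\rho)\alpha_k)^2$, we have
$$\|y^{k+1}-x^{k+1}\|^2\le\theta_k\big(\|y^k-x^k\|^2+\nu_k\big).$$
Thus, for $n_j<n\le n_{j+1}$,
$$\|y^n-x^n\|^2\le\delta_j^2\prod_{i=n_j}^{n-1}\theta_i+\sum_{k=n_j}^{n-1}\nu_k\prod_{i=k}^{n-1}\theta_i.$$
The weights in the last sum lie in $[0,1]$ and are nondecreasing in $k$. By summation by parts and (18), that sum is at most $B_j$. Also, $\prod_{i\in I_j}\theta_i\le\lambda^2$ by (5). Therefore
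$$\Delta_j^2\le\delta_j^2+B_j,\qquad\delta_{j+1}^2\le\lambda^2\delta_j^2+B_j.\tag{19}$$

Finally we eliminate $\Delta_j$ from the right-hand sides. Using $813\varepsilon_j\Delta_j\le\frac12\Delta_j^2+C\varepsilon_j^2$ in the first inequality of (19), we get
$$\Delta_j^2\le2\delta_j^2+C\varepsilon_j(M+\varepsilon_j).$$
Using this and $813\varepsilon_j\Delta_j\le\frac12(\lambda-\lambda^2)\Delta_j^2+C_\rho\varepsilon_j^2$ in the second, we get
$$\delta_{j+1}^2\le\lambda\delta_j^2+C_\rho\varepsilon_j(M+\varepsilon_j).$$
These two estimates give (16), after enlarging $C_\rho$. If $\varepsilon_j\to0$, the right-hand side of (16) tends to zero. Under (C1)–(C3) we have $x^k\to x^*$, and the last assertion follows. □

**Remark 3.1** By (5) and (9), $\varepsilon_j\to0$ if $\sum_k\|e^k\|<\infty$ or $\|e^k\|=o(\alpha_k)$. Adding a perturbation of either kind preserves the condition $\varepsilon_j\to0$. The theorem applies to the perturbations that actually occur, even if they depend on the iterates. Hence the summable inertial and superiorization steps of [7] may be added to any perturbation with $\varepsilon_j\to0$.

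**Remark 3.2** Some restriction on the directions is needed when $\beta_k\ge\alpha_k$. Assume (C1) and (C2), and let $e^k=\beta_kv^k$. Suppose that the $v^k$ are unit vectors and that $Tv^k=v^{k+1}$ for some linear nonexpansive $T$. For $f=0$ and $x^0=y^0=0$, we have $x^k=0$ and $y^k=t_kv^k$, where $t_{k+1}=(1-\alpha_k)(t_k+\beta_k)$. If $t_k\to0$, then eventually $t_{k+1}-t_k\ge\alpha_k/2$, contradicting (C2). So $\{e^k\}$ is not admissible. This applies to constant directions, to alternating directions $(-1)^kv$, and to orthonormal directions with any signs.

The theorem also yields a criterion that involves only exponential sums.

**Corollary 3.1** *Assume* (C2), *and let $\{e^k\}$ lie in a finite-dimensional subspace. Put*
$$b_j=\max_{k\in I_j}\|e^k\|,\qquad\Lambda_j=\sup\Big|\sum_{k\in J}\langle e^k,u\rangle\exp(\mathrm ik\theta)\Big|,$$
*where the supremum is over intervals $J\subset I_j$, unit vectors $u$ and real $\theta$. If $N_jb_j\Lambda_j\log(2N_j)\to0$, then $\{e^k\}$ is admissible.*

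*Proof* Take the array in (10), and put $N=N_j$ and $L=1+\lfloor\log_2N\rfloor$. We use the dyadic decomposition of Rademacher and Menshov. Let $\mathcal D$ be the family of dyadic intervals contained in $I_j$, measured from $n_j$. Each point lies in at most $L$ members of $\mathcal D$, and each subinterval of $I_j$ is a disjoint union of at most $2L$ members. By the Cauchy–Schwarz inequality and (11),
$$\sum_h\gamma_N(h)^2\le2L\sum_{l,l'}\sum_{K\in\mathcal D}\sum_h\Big|\sum_{k\in K}a_{l,k}a_{l',k+h}\Big|^2\le2dL^2\Lambda_j^2Nb_j^2.$$
Hence $\Gamma_N\le\sqrt{2d}\,LNb_j\Lambda_j$. Also $\Lambda^2\le Nb_j\Lambda_j$. Taking $W=N$ in (7) shows that $\varepsilon_j\to0$, and Theorem 3.1 applies. □

For example, assume (4) and let $v^k=\xi_kv$ with $|\xi_k|\le1$. Suppose that, for some $0<\tau<1$, we have $|\sum_{k\in J}\xi_k\exp(\mathrm ik\theta)|=O(|J|^\tau)$ uniformly in $J$ and $\theta$. Summation by parts and (6) then show that $\{e^k\}$ is admissible for $s>(1+\tau)/2$.

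## 4 The randomly perturbed version of the viscosity algorithm

For random directions, an intermediate scale $W$ in (7) gives a better bound than the choice $W=N$ used above.

**Theorem 4.1** *Assume* (C2). *Let $\{v^k\}$ be a martingale difference sequence in a fixed $d$-dimensional subspace of $H$, with $\|v^k\|\le1$. Let $e^k=\beta_kv^k$ with deterministic $\beta_k\ge0$, and put $b_j=\max_{k\in I_j}\beta_k$ and $L_j=\log(n_{j+1}+2)$. Then almost surely, for all large $j$,*
$$\varepsilon_j\le C\,d\,b_jN_j^{2/3}L_j^{1/3}.\tag{20}$$
*In particular, under* (4) *with $s>2/3$, the following holds almost surely: $y^k\to x^*$ for every nonexpansive $T$ with a fixed point, every contraction $f$, and every $y^0$.*

*Proof* Take the array in (10), and omit the index $j$ from $N_j$, $b_j$ and $L_j$. We may assume $b>0$. Consider the following inequalities, for all $l,l'$ and all intervals $J\subset I_j$.

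(a) For each of the $N^2$ values $\theta=2\pi m/N^2$, $0\le m<N^2$, the real and imaginary parts of $\sum_{k\in J}a_{l,k}\exp(\mathrm i(k-n_j)\theta)$ have absolute value at most $b\sqrt{12NL}$.

(b) For $0<|h|<N$, we have $|\sum_{k\in J}a_{l,k}a_{l',k+h}|\le b^2\sqrt{12|J|L}$.

All these sums are sums of martingale differences. In (b), the term with index $k$ is revealed at time $\max\{k,k+h\}$. By Lemma 1.1, each inequality fails with probability at most $2\exp(-6L)$. There are at most $4d^2N^4$ inequalities, and $N,j\le n_{j+1}$. So the probability that any of them fails is at most $8d^2(j+2)^{-2}$. By the Borel–Cantelli lemma, almost surely they all hold for all large $j$.

The sums in (a) are $bN^2$-Lipschitz in $\theta$. Hence (a) gives the classical Salem–Zygmund bound [24]:
$$\Lambda^2\le Cb^2NL.\tag{21}$$
By (b) and $\gamma_W(0)\le b^2W$, we have $\Gamma_W\le Cb^2W^{3/2}L^{1/2}$. Thus
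$$\kappa(a)^2\le Cb^2\Big(\frac{N^2L}W+N\sqrt{WL}\Big),\qquad1\le W\le N.$$
If $L\le N$, the choice $W=\lceil N^{2/3}L^{1/3}\rceil$ gives (20). If $L>N$, then (20) follows from (9).

Under (4), the estimates (6) and (20) give $\varepsilon_j=O\big(\alpha_{n_j}^{s-2/3}(\log(n_j+2))^{1/3}\big)$. The event on which this holds does not involve $T$, $f$ or $y^0$, so Theorem 3.1 completes the proof. □

We next show that the exponent $2/3$ is sharp.

**Theorem 4.2** *Let $\dim H=\infty$, let $v$ be a unit vector, and let $\xi_0,\xi_1,\dots$ be independent signs, each equal to $\pm1$ with probability $1/2$. Assume* (4) *with $v^k=\xi_kv$ and $0<s<2/3$. Then almost surely there is a nonexpansive $T:H\to H$ with $T0=0$, depending on the signs, such that the sequence* (2) *is unbounded for every contraction $f$ and every $y^0$.*

*Proof* We construct the orbit first and then extend it to a mapping. The point $y^k$ will store a window of past and future signs, aligned so that each perturbation increases its norm.

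Since $s<2/3$, we can choose $\omega$ with
$$s<\omega<1-s/2.$$
Put $\sigma_k=\alpha_k^{s/2}$, $W_k=\alpha_k^{-\omega}$ and $\psi(x)=\max\{1-|x|,0\}$. Then $\beta_k=\sigma_k^2\le\sigma_k\le1$ and $\alpha_k\le1/W_k\le1$. For $t\in\mathbb Z$, define
$$c_k(t)=\big(\sigma_k+\beta_k\mathbf 1_{\{t<0\}}\big)\psi(t/W_k).$$
Choose an orthonormal family $\{u_t\}_{t\in\mathbb Z}\cup\{\eta_k\}_{k\ge0}$ with $u_0=v$, and set $\xi_k=1$ for $k<0$. Let
$$y^k=\sum_tc_k(t)\xi_{k+t}u_t+r_k\eta_k,\qquad z^k=(1-\alpha_k)(y^k+e^k),$$
where the numbers $r_k\ge0$ will be chosen later. Then
$$z^k=\sum_tp_k(t)\xi_{k+t}u_t+(1-\alpha_k)r_k\eta_k,\qquad y^{k+1}=\sum_tq_k(t)\xi_{k+t}u_{t-1}+r_{k+1}\eta_{k+1},\tag{22}$$
where
$$\begin{aligned}p_k(t)&=(1-\alpha_k)\big(\sigma_k+\beta_k\mathbf 1_{\{t\le0\}}\big)\psi(t/W_k),\\ q_k(t)&=\big(\sigma_{k+1}+\beta_{k+1}\mathbf 1_{\{t\le0\}}\big)\psi\big((t-1)/W_{k+1}\big).\end{aligned}$$

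First we record some deterministic estimates. The ratios $\sigma_k/\sigma_{k+1}$, $\beta_k/\beta_{k+1}$ and $W_{k+1}/W_k$ lie between $1$ and $1+1/(k+2)$, and $1/(k+2)\le\alpha_k$. So $c_k$, $c_{k+1}$, $p_k$ and $q_k$ take values in $[0,2\sigma_k]$ and vanish for $|t|>3W_k$. As $\psi$ is $1$-Lipschitz,
$$|c_{k+1}(t)-c_k(t)|\le C\alpha_k\sigma_k,\qquad|p_k(t)-q_k(t)|\le C\sigma_k/W_k.\tag{23}$$
For $Q_k=\sum_tc_k(t)^2$, we therefore have
$$\tfrac18\sigma_k^2W_k\le Q_k\le C\sigma_k^2W_k,\qquad|Q_{k+1}-Q_k|\le C\alpha_k\sigma_k^2W_k.\tag{24}$$
Since $\sigma_k^2W_k=\alpha_k^{s-\omega}\to\infty$, it follows that $\|y^k\|\to\infty$.

Next we study the numbers
$$E_{ij}=\sum_t\big(p_i(t)p_j(t)-q_i(t)q_j(t)\big)\xi_{i+t}\xi_{j+t}.$$
The diagonal terms are deterministic. By (24),
$$E_{ii}=(1-\alpha_i)^2(Q_i+2\beta_i\sigma_i+\beta_i^2)-Q_{i+1}\ge2(1-\alpha_i)^2\sigma_i^3-C\alpha_i\sigma_i^2W_i.$$
Because $\alpha_iW_i/\sigma_i=\alpha_i^{1-\omega-s/2}\to0$, we have $E_{ii}\ge\sigma_i^3$ for all large $i$.

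Now let $i<j$, with $i$ so large that $3W_i<i$. Then only signs with positive indices occur in $E_{ij}$. The products $\xi_{i+t}\xi_{j+t}$, ordered by increasing $t$, are martingale differences. Writing $p_ip_j-q_iq_j=(p_i-q_i)p_j+q_i(p_j-q_j)$ and using (23), we find
$$\sum_t\big(p_i(t)p_j(t)-q_i(t)q_j(t)\big)^2\le C\sigma_i^2\sigma_j^2\Big(\frac1{W_i}+\frac1{W_j}\Big)\le\frac{C\sigma_i^2\sigma_j^2}{W_i}.$$
With $\delta=\min\{s,\omega-s\}>0$, we have
$$\frac{\sigma_i^4W_i}{\sigma_j^2}=\alpha_i^{s-\omega}\Big(\frac{\alpha_i}{\alpha_j}\Big)^s\ge\alpha_j^{-\delta}.$$
Lemma 1.1 thus gives
$$\mathbb P\big(2|E_{ij}|>\sigma_i^3\big)\le2\exp\big(-(j+2)^{\mu\delta}/C\big).$$
This bound is summable over all pairs $i<j$. By the Borel–Cantelli lemma, almost surely there is $k_0\ge1$ such that
$$2|E_{ij}|\le\sigma_i^3\le E_{ii}\qquad\text{whenever }k_0\le i<j.\tag{25}$$

Fix signs for which (25) holds. We use the numbers $r_k$ to handle the indices below $k_0$. Since $|E_{ij}|\le2\sum_t(p_i(t)+q_i(t))$, the number
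$$B=\sup\{|E_{ij}|:0\le i<k_0,\ j\ge0\}$$
is finite. Put $r_k=0$ for $k\ge k_0$. For $k<k_0$, define $r_k$ backwards by $(1-\alpha_k)^2r_k^2=r_{k+1}^2+3B$.

Let $A_i=\|z^i\|^2-\|y^{i+1}\|^2$. By (22), $A_i=E_{ii}+3B\ge2B$ for $i<k_0$, and $A_i=E_{ii}$ for $i\ge k_0$. In both cases $A_i\ge2|E_{ij}|$ for all $j>i$. In particular, every $A_i$ is nonnegative. Using (22) again, we obtain for $i<j$
$$\|z^i-z^j\|^2-\|y^{i+1}-y^{j+1}\|^2=A_i+A_j-2E_{ij}\ge0.$$
Hence the assignment $0\mapsto0$, $z^k\mapsto y^{k+1}$ is well defined and nonexpansive. By Lemma 1.2, it extends to a nonexpansive $T:H\to H$. The unbounded sequence $\{y^k\}$ satisfies (2) for this $T$ and $f=0$.

Finally, let $\{\tilde y^k\}$ satisfy (2) for the same $T$ and $\{e^k\}$, with any contraction $f$ and any initial point. Suppose that it is bounded. Then $K=\sup_k\|f(\tilde y^k+e^k)\|$ is finite, and
$$\|\tilde y^{k+1}-y^{k+1}\|\le(1-\alpha_k)\|\tilde y^k-y^k\|+\alpha_kK.$$
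Thus $\{\tilde y^k-y^k\}$ is bounded, which contradicts $\|y^k\|\to\infty$. □

**Remark 4.1** For $1/2<s<2/3$, the failure in Theorem 4.2 is not visible to the two standard arguments.

(1) If $T$, $f$ and the initial points are deterministic, then
$$\mathbb E\|y^{k+1}-x^{k+1}\|^2\le\big(1-(1-\rho)\alpha_k\big)\mathbb E\|y^k-x^k\|^2+\beta_k^2.$$
For $s>1/2$ we have $\beta_k^2=o(\alpha_k)$, so $y^k\to x^*$ in mean square.

(2) If $T$ is linear and $f$ is constant, then $y^{k+1}-x^{k+1}=(1-\alpha_k)T(y^k-x^k+\beta_k\xi_kv)$. Von Neumann's inequality [18] states that $\|g(T)\|\le\max_{|z|=1}|g(z)|$ for polynomials $g$. With summation by parts, it bounds the contribution of a block, or of an initial part of a block, by the number $\Lambda$ of the array $(\beta_k\xi_k)_{k\in I_j}$. By (6) and (21), this number almost surely tends to zero for $s>1/2$. So almost surely $y^k\to x^*$ for all such $T$ and $f$ at once.

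## 5 A viscosity algorithm with frequency-swept perturbations

Suitably chosen deterministic directions permit larger perturbations than random signs do. Let $v,v'$ be orthonormal. On each block, rotate the direction with a slowly increasing frequency:
$$v^{n_j+n}=\cos\phi_j(n)\,v+\sin\phi_j(n)\,v',\qquad\phi_j(n)=\frac{\pi n}3+\frac{\pi n^2}{6N_j},\qquad0\le n<N_j.\tag{26}$$

**Theorem 5.1**

(i) *Assume* (C2). *Let $e^k=\beta_kv^k$, where $\{\beta_k\}$ is nonnegative and nonincreasing and $\{v^k\}$ is given by* (26). *Then*
$$\varepsilon_j\le C\beta_{n_j}\sqrt{N_j\log(2N_j)}.$$
*In particular, under* (4), *$\{e^k\}$ is admissible for every $s>1/2$.*

(ii) *Let $\dim H=\infty$, and assume* (4) *with $s\le1/2$. If $\{v^k\}$ is any sequence of unit vectors with finite-dimensional span, then $\{e^k\}$ is not admissible.*

*Proof* (i) Take the array in (10) for the basis $v,v'$, and write $N=N_j$, $b=\beta_{n_j}$ and $\phi=\phi_j$. Fix $0<|h|<N$, and let $n$ run over an interval on which $0\le n,n+h<N$. A sine or cosine of $\phi(n)$ times a sine or cosine of $\phi(n+h)$ is a linear combination of the terms
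$$\exp\big(\mathrm i(\phi(n+h)\pm\phi(n))\big)$$
and their conjugates, with coefficients of modulus $1/4$.

The difference $\phi(n+h)-\phi(n)$ is affine in $n$, with slope $\pi h/(3N)$. The corresponding geometric sum has modulus at most $1/|\sin(\pi h/(6N))|\le3N/|h|$. The function $\phi(n+h)+\phi(n)$ has an increasing derivative with values in $[2\pi/3,4\pi/3]$, so Lemma 1.3 bounds the corresponding sum by $C$.

The weights $\beta_k\beta_{k+h}$ are monotone and at most $b^2$. Summation by parts therefore gives
$$\gamma_N(h)\le\frac{Cb^2N}{1+|h|},$$
and this bound is trivially true for $h=0$. Expanding the square of an exponential sum shows that $\Lambda^2\le\sum_h\gamma_N(h)$. Taking $W=N$ in (7), we obtain
$$\kappa(a)^2\le2\sum_{|h|<N}\gamma_N(h)\le Cb^2N\log(2N).$$
The assertions follow from (10), (6) and Theorem 3.1.

(ii) Let $V_0$ be the span of $\{v^k\}$. Choose subspaces $V_1,V_2,\dots$ of the same dimension so that $V_0,V_1,\dots$ are mutually orthogonal. Let $T$ be a linear nonexpansive mapping that takes each $V_n$ isometrically onto $V_{n+1}$ and vanishes on the orthogonal complement of their sum.

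Take $f=0$ and $x^0=y^0=0$. Then $x^k=0$ and $y^k\perp V_0$ for all $k$. So $t_k=\|y^k\|^2$ satisfies
$$t_{k+1}=(1-\alpha_k)^2(t_k+\beta_k^2)\ge(1-\alpha_k)^2(t_k+\alpha_k).$$
If $t_k\to0$, then $t_{k+1}-t_k\ge\alpha_k/2$ for all large $k$, which contradicts (C2). □
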